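# A Short Consistency Proof for Coordinate-Wise Plugin Metric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

CWPlugin (Devic et al., 2025) adapts a black-box classifier to a performance metric by learning one weight per class, two classes at a time. Its main guarantee is *consistency*: given population quantities and a linear diagonal metric, it recovers the coefficients of the metric and returns a Bayes optimal classifier. The original proof relies on the geometry of the set of binary confusion matrices. We prove the full statement by one pointwise comparison, with no auxiliary lemmas and under a weaker assumption. Separately, we show that the accompanying finite-sample bound is false as stated, and we prove a replacement under a density condition.

## 1 Introduction

Suppose that a practitioner receives class probabilities from a model she cannot retrain, and is judged by a metric she can only query. She can multiply each probability by a class weight before predicting, but a joint grid search over $m$ weights takes time exponential in $m$. The CWPlugin method of Devic et al. (2025) runs $m-1$ one-dimensional searches instead, each comparing one class with a fixed reference class.

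The main theorem of that paper (its Proposition 6) says that, for linear diagonal metrics and population quantities, these searches find exactly the right weights. Its proof reduces each search to a binary problem. It then imports an analysis of the boundary of the set of achievable confusion matrices, and finishes with a second imported result on Bayes optimality. This prompts the following question:

> *Can we see directly from the definition of the metric why each pairwise search must return the correct weight?*

**Contributions.** We give such a proof in Section 3.2. A linear diagonal metric is the expected *score* of the predicted class. The correct weight picks the higher of the two scores at every input, and any other weight picks a strictly lower score with positive probability. This gives optimality and uniqueness together. The proof needs no convexity, no differentiation and no reduction to a binary distribution. It also makes the continuity hypothesis of the original theorem unnecessary.

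Section 3.3, which the main proof does not use, concerns the finite-sample claim of Devic et al. (their Proposition 9). We give a counterexample to its $n^{-1/2}$ rate and prove an $n^{-1/3}$ rate under an additional hypothesis.

### 1.1 Related Work

The closest work is on metric elicitation. Hiranandani et al. (2019a, Proposition 2) show that the set of binary confusion matrices is strictly convex when the class probability has a continuous, strictly decreasing tail. Devic et al. draw their key lemma from the proof of that result, which describes the boundary by threshold classifiers and differentiates along it. For the final multiclass step they cite Narasimhan et al. (2022, Proposition 5).

Devic et al. also point to a second route, through the restricted Bayes optimal classifiers of Hiranandani et al. (2019b, Proposition 2). Such a characterization supplies *one* optimal classifier for each pair of classes. To recover the weights, one must also show that no other weight ties with it. Our proof establishes both facts at once and cites neither.

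The technique itself is classical. Comparing integrands pointwise is how one proves the lemma of Neyman and Pearson (1933) and the optimality of the Bayes rule (Devroye et al., 1996, Chapter 2). It also underlies the binary excess-risk identities for cost-sensitive losses (Scott, 2012) and linear-fractional metrics (Della Vecchia, 2026, Lemma 2). One could apply such an identity after conditioning on a pair of labels and transferring the assumption to the conditional distribution. We avoid those steps by working under the original distribution, where only the sign of the difference is needed.

Cube-root rates for estimated thresholds are well known (Kim and Pollard, 1990; Merkl and Mohammadi, 2007). Our finite-sample upper bound follows the use of maximal inequalities to locate an empirical maximizer in isotonic estimation (Durot et al., 2012; Banerjee and Durot, 2018).

## 2 Preliminaries

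Let $D$ be a distribution on $\mathcal X\times[m]$, where $m\ge2$, and write $\eta_i(x)=\mathbb P[y=i\mid x]$. A *classifier* is a measurable map $h:\mathcal X\to[m]$. A ratio of class probabilities with denominator zero is read as $+\infty$.

**Metrics and Confusion Matrices.** The *population confusion matrix* of $h$ has entries $\mathbf C^h_{i,j}=\mathbb P[y=i,\ h(x)=j]$. Its *empirical* version replaces probabilities by frequencies in a sample. A *metric* is a real function $f$ of this matrix, with larger values preferred. A classifier is *Bayes optimal* if it maximizes the population value $f(\mathbf C^h)$ over all classifiers.

## 3 Recovering Class Weights from Pairwise Searches

We recall the method in Section 3.1, prove its consistency in Section 3.2, and turn to finite samples in Section 3.3.

### 3.1 The CWPlugin Method

The guarantees of Devic et al. take the black-box predictor to be $\eta$, so we state the method in that case. For $k\in[m-1]$ and $\alpha\in[0,1)$, define the restricted classifier

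$$
h^{k,m}_\alpha(x)=\begin{cases}k&\text{if }\ \alpha\,\eta_k(x)>(1-\alpha)\,\eta_m(x),\\ m&\text{otherwise.}\end{cases}\tag{1}
$$

> **Algorithm 1: CWPlugin** (Devic et al., 2025), with parameter $\rho>0$
>
> 1. For each $k\in[m-1]$, choose $\alpha_k\in[0,1-\rho]$ to maximize $f(\mathbf C^{h^{k,m}_\alpha})$.
> 2. Set $\mathbf w_k=\alpha_k/(1-\alpha_k)$ for $k<m$, and $\mathbf w_m=1$.
> 3. Divide $\mathbf w$ by the sum of its entries.
> 4. Predict $h^{\mathbf w}(x)\in\arg\max_{i\in[m]}\mathbf w_i\,\eta_i(x)$.

**Discussion.** The original pseudocode keeps only the examples labeled $k$ or $m$ during the $k$th search. These are the only examples that (1) can classify correctly, so the restriction multiplies the diagonal of the confusion matrix by a positive factor independent of $\alpha$. For the metrics below, it does not change the maximizers.

### 3.2 Analysis

We first specify the metrics and the distributions that the theorem covers.

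**Definition 1 (Linear Diagonal Metric).** A metric is *linear diagonal* with coefficients $\beta$ if $f(\mathbf C)=\sum_{i=1}^m\beta_i\mathbf C_{i,i}$, where $\beta_i\ge0$ and $\sum_i\beta_i=1$.

**Assumption 2.** For all distinct classes $k,k'$, the function $t\mapsto\mathbb P[\eta_k(x)/\eta_{k'}(x)\ge t]$ is strictly decreasing on $[0,\infty)$.

This is Assumption 5 of Devic et al. without its continuity requirement. It says that each ratio falls in every interval $[a,b)$ with $0\le a<b<\infty$ with positive probability. The same then holds for every open interval $(a,b)$, which contains a smaller half-open one.

**Theorem 3 (Consistency).** *Let $D$ satisfy Assumption 2, and let $f$ be linear diagonal with coefficients $\beta$ such that*
$$\rho=\min_{k\in[m-1]}\frac{\beta_m}{\beta_m+\beta_k}>0.$$
*Run Algorithm 1 with population confusion matrices. Then each search has a unique maximizer, the output is $\mathbf w=\beta$, and $h^{\mathbf w}$ is Bayes optimal.*

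*Proof.* Call $s_i(x)=\beta_i\eta_i(x)$ the *score* of class $i$. Conditioning on $x$ gives $\mathbf C^h_{i,i}=\mathbb E\big[\eta_i(x)\mathbf 1[h(x)=i]\big]$, so every classifier satisfies

$$
f(\mathbf C^h)=\mathbb E\big[s_{h(x)}(x)\big].\tag{2}
$$

Fix $k<m$ and let $\alpha^*=\beta_k/(\beta_k+\beta_m)$, which lies in $[0,1-\rho]$. By (1), $h^{k,m}_{\alpha^*}$ predicts $k$ exactly when $s_k>s_m$. It therefore earns $\max(s_k,s_m)$ at every $x$, and no $h^{k,m}_\alpha$ earns more.

Now let $\alpha\ne\alpha^*$, and put $u=\alpha/(1-\alpha)$, $u^*=\beta_k/\beta_m$ and $R=\eta_m/\eta_k$. Since $u\ne u^*$, Assumption 2 places $R$ strictly between them with positive probability. On that event $h^{k,m}_\alpha$ earns strictly less:

- if $u^*<R<u$, it predicts $k$ although $s_k<s_m$;
- if $u<R<u^*$, it predicts $m$ although $s_m<s_k$.

By (2), $\alpha^*$ is the unique maximizer. Step 2 thus produces $\beta/\beta_m$, and step 3 produces $\beta$. Finally, $h^\beta$ picks a class of highest score at every $x$, so it maximizes (2) over all classifiers. ∎

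The proof needs no separate case for $\beta_k=0$, for a maximizer at an endpoint, or for tied scores.

The one property it takes from Assumption 2 is also necessary for a unique maximizer. Suppose that, for some feasible $\alpha\neq\alpha^*$, the ratio $R$ has no mass strictly between $u$ and $u^*$. Any parameter strictly between $\alpha$ and $\alpha^*$ then gives a classifier that differs from $h^{k,m}_{\alpha^*}$ only on a null set or where $R=u^*$. The scores tie when $R=u^*$, so this parameter is a second maximizer.

### 3.3 CWPlugin with Finitely Many Samples

We now run Algorithm 1 on $n$ independent examples from $D$, with $\rho$ as in Theorem 3. The proofs for this section are in Appendix A.

Fix a nonempty set $G\subseteq[0,1-\rho]$ that meets every closed subinterval of length $\epsilon$. We say the search has *precision $\epsilon$* if each $\alpha_k\in[0,1-\rho]$ is within $\epsilon$ of a maximizer of the empirical objective over $G$. This covers a grid search. Taking $G=[0,1-\rho]$ covers the approximate maximizer analyzed by Devic et al.

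Their Proposition 9 asserts that, with probability at least $1-\delta$,

$$
\|\mathbf w-\beta\|_1=O\!\left(\frac{m}{(1-\rho)^2}\Big(\sqrt{\log(1/\delta)/n}+\epsilon\Big)\right).\tag{3}
$$

The argument applies Hoeffding's inequality to the *location* of an empirical maximizer. That inequality controls the *value* of the objective, which can be very flat near its peak.

**Proposition 4.** *There is a distribution with $m=2$ that satisfies Assumption 2, with continuous tails, and has the following property. For $\beta=(\frac12,\frac12)$ and any search of precision $\epsilon=n^{-3}$,*
$$\mathbb P\left[\|\mathbf w-\beta\|_1\ge\frac1{2\log n}\right]\ge\frac14-o(1).$$

Taking $\delta=1/5$ shows that (3) fails, even if its constant may depend on $D$. A polynomial rate does hold once the probability of each interval is bounded below in proportion to its length.

**Proposition 5.** *Let $f$ and $\rho$ be as in Theorem 3, and put $T_k=\eta_m/(\eta_k+\eta_m)$. Suppose that there is $c>0$ such that $\mathbb P[y\in\{k,m\},\ T_k(x)\in I]\ge c|I|$ for every $k<m$ and every interval $I\subseteq[0,1-\rho]$. Then, for $\delta\in(0,1)$ and any search of precision $\epsilon$, with probability at least $1-\delta$,*
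$$\|\mathbf w-\beta\|_1\le\frac{4m}{\rho}\left(\Big(\frac{\log(2m/\delta)}{cn}\Big)^{1/3}+\epsilon\right).$$

## 4 Limitations and Conclusions

Like the original theorem, Theorem 3 concerns linear diagonal metrics and the true class probabilities. It gives no guarantee for a misspecified black box, or for metrics such as the macro F-measure, which lack the representation (2). Proposition 5 has a slower rate than (3) and needs an extra hypothesis. Proposition 4 shows that some such hypothesis is unavoidable for a polynomial rate.

Within this setting, consistency has a one-line explanation: every incorrect weight chooses the worse of two classes on a set of positive probability, and gains nothing elsewhere.

## A Proofs

### A.1 The Counterexample

*Proof of Proposition 4.* Let $x\in(0,1)$ be symmetric about $\frac12$, with
$$\mathbb P\big[|x-\tfrac12|\le t\big]=e^{2-1/t}\qquad(0<t\le\tfrac12),$$
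and let $\eta(x)=(1-x,\,x)$. At distance $t$ from $\frac12$, the density is $\frac12t^{-2}e^{2-1/t}$. This is positive and increases to $2$ at $t=\frac12$. Both ratios of class probabilities therefore have continuous, strictly decreasing tails. Here $\rho=\frac12$, the classifier $h^{1,2}_\alpha$ predicts $1$ exactly when $x<\alpha$, and $\mathbf w=(\alpha_1,1-\alpha_1)$.

Put $r=1/(2\log n)$. With probability $1-o(1)$, the sampled inputs have all three of the following properties:

- None is within $r$ of $\frac12$. This fails with probability at most $ne^{2-1/r}=e^2/n$.
- No two are within $\epsilon$ of each other. This fails with probability at most $\binom n2\cdot4\epsilon\le2/n$.
- At least one lies in $[\frac14,\frac12)$, a fixed interval of positive probability.

Condition on such inputs, and let $z$ be the largest one below $\frac12$. Its label is $2$ with probability $z\ge\frac14$. When that happens, choose $a\in G\cap[z-\epsilon,z]$. For every $\alpha\in(z,\frac12]$, the classifiers $h^{1,2}_\alpha$ and $h^{1,2}_a$ differ on the sample only at $z$, where the latter is correct. Every maximizer over $G$ is thus at most $z\le\frac12-r$. For large $n$ it follows that
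$$\|\mathbf w-\beta\|_1=2|\alpha_1-\tfrac12|\ge2(r-\epsilon)\ge r.\qquad∎$$

### A.2 The Cube-Root Bound

We use two standard inequalities.

- (Hoeffding, 1963.) If $Z$ takes values in an interval of length one, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2/8}$ for all real $\lambda$.
- (Ville, 1939.) If $(M_j)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P[\sup_jM_j\ge L]\le1/L$ for all $L>0$.

*Proof of Proposition 5.* Put $r=(\log(2m/\delta)/(cn))^{1/3}$. Fix $k<m$, let $\alpha^*=\beta_k/(\beta_k+\beta_m)$, and retain the examples labeled $k$ or $m$. For these, write $t_i=T_k(x_i)$ and $B_i=\mathbf 1[y_i=m]$. Conditional on all the inputs and on which examples are retained, the $B_i$ are independent Bernoulli variables with means $t_i$.

The classifier (1) predicts $k$ on a retained example exactly when $t_i<\alpha$. Up to an additive constant and a positive factor, the empirical objective is therefore
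$$V(\alpha)=\sum_{i:\ t_i<\alpha}(\alpha^*-B_i).$$

We first bound the probability that some maximizer $\hat\alpha\in G$ exceeds $\alpha^*+2r+\epsilon$. We may assume that this number is below $1-\rho$, so that $r<\frac12$. Fix $a\in G\cap[\alpha^*+r,\ \alpha^*+r+\epsilon]$. List the retained examples with $t_i\ge a$ in increasing order of $t_i$, breaking ties by index, and let $Z_1,Z_2,\dots$ be their values of $\alpha^*-B_i$. Each has conditional mean at most $-r$. By Hoeffding's inequality with $\lambda=4r$,
$$M_j=\exp\big(4r(Z_1+\dots+Z_j)+2r^2j\big)$$
is a supermartingale under the conditional law.

Let $N$ count the retained examples with $t_i\in[a,a+r)$. A maximizer as above has $\hat\alpha>a+r$ and $V(\hat\alpha)\ge V(a)$. Hence $Z_1+\dots+Z_j\ge0$ for some $j\ge N$, and so $M_j\ge e^{2r^2N}$. By Ville's inequality, this has conditional probability at most $e^{-2r^2N}$.

Unconditionally, $N$ is binomial with $n$ trials and success probability $p\ge cr$. Since $1-e^{-2r^2}\ge r^2$ for $r\le\frac12$,
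$$\mathbb E\,e^{-2r^2N}=\big(1-p(1-e^{-2r^2})\big)^n\le e^{-cnr^3}=\frac{\delta}{2m}.$$

The same bound holds for a maximizer below $\alpha^*-2r-\epsilon$, a number we may assume is positive. In that case take $a\in G\cap[\alpha^*-r-\epsilon,\ \alpha^*-r]$ and list the retained examples with $t_i<a$ in decreasing order. Use the values $B_i-\alpha^*$, and let $N$ count those with $t_i\in[a-r,a)$.

By a union bound, with probability at least $1-\delta$ every $\alpha_k$ is within $2(r+\epsilon)$ of its population value. Let $\mathbf v$ be the weight vector before normalization, and let $\mathbf v^*=\beta/\beta_m$. The map $\alpha\mapsto\alpha/(1-\alpha)$ is $\rho^{-2}$-Lipschitz on $[0,1-\rho]$, so $\|\mathbf v-\mathbf v^*\|_1\le2m(r+\epsilon)/\rho^2$. Finally, $1/\|\mathbf v^*\|_1=\beta_m\le\rho$, and the triangle inequality gives
$$\|\mathbf w-\beta\|_1=\left\|\frac{\mathbf v}{\|\mathbf v\|_1}-\frac{\mathbf v^*}{\|\mathbf v^*\|_1}\right\|_1\le\frac{2\|\mathbf v-\mathbf v^*\|_1}{\|\mathbf v^*\|_1}\le\frac{4m(r+\epsilon)}{\rho}.\qquad∎$$
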